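# On the Equivalence of Graphical and Compositional Belief Function Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when two graphical structures define the same class of Dempster-Shafer belief functions. The structures may be directed, undirected, or mixed (with no arrow pointing into the undirected part). They may contain hidden variables, and they cover the d-compositional models. Classes are compared over all finite state spaces. We show that two structures are equivalent if and only if they have the same reduced skeleton, which is computable in polynomial time. We also give a polynomial-time criterion for all conflict-free models of one structure to be representable in another. If the first structure is directed or d-compositional, or the second is undirected, the criterion applies to models with conflict as well. An example shows that in general it does not. Finally, when all conflict-free models on an undirected graph are represented in one directed structure, the least possible number of visible variables reached by its widest factor equals the tree-depth of the graph.

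**Keywords:** joint belief functions, graphical models, composition operators, hidden variables, model equivalence, Dempster's combination rule, tree-depth

## 1. Introduction

In probability theory, one can move rather freely between the usual ways of building a multidimensional model. Arrows of a Bayesian network can often be reversed [19], a Markov network on a triangulated graph is a Bayesian network [12], and Bayesian networks are interchangeable with compositional models [7]. All these conversions split a distribution into a marginal and a conditional.

In the Dempster-Shafer (D-S) theory, such a split need not exist. Jiroušek, Kratochvíl, and Shenoy [8] study what remains. They prove that directed graphical models are d-compositional, and they show by an example that the converse fails. They also convert undirected models into d-compositional ones, provided that the required conditionals exist. This leaves the general question: given two structures, can every model with the first structure be rewritten as a model with the second? It is natural to allow hidden variables here, because they can stand in for a missing conditional.

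We study this question for a family of structures that contains the directed, undirected, and d-compositional ones, with or without hidden variables. State spaces are arbitrary finite sets, and masses are non-negative. There are three main results.

- Two structures define the same class of belief functions if and only if their reduced skeletons coincide (Theorem 10).
- A graphical criterion decides whether all conflict-free models of one structure are representable in another. The restriction on conflict can be dropped when the first structure is directed or d-compositional, or the second is undirected (Theorem 7).
- The cost of directing the conflict-free models on an undirected graph, measured by the number of visible variables that one factor must reach, is the tree-depth of the graph (Theorem 14).

Apart from [8], the closest earlier work on belief functions avoids the missing conditionals by admitting negative masses [11]. For probability distributions, Evans [4] introduced mDAGs to describe Bayesian networks with hidden variables, and our skeletons extend them. Ansanelli, Wolfe, and Spekkens [2] classify mDAGs with a fixed node ordering completely for three visible variables and partially for four. If interventions are allowed, all mDAGs can be distinguished [1]; selection is studied in [3]. Guo et al. [5] show that exchangeable data generated by independent mechanisms determine a directed graph without hidden variables. The independence of the combined belief functions plays a similar role below. We know of no earlier classification for belief functions with hidden variables.

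Section 2 fixes the notation. Section 3 defines mixed structures and their skeletons. Inclusion is treated in Section 4 and equivalence in Section 5. The results are then applied to compositional models (Section 6) and to undirected graphical models (Section 7).

## 2. Basic Notions of D-S Theory

We follow the notation of [8]. Each variable $X$ has a finite nonempty state space $\Omega_X$. For a set of variables $r$, we write $\Omega_r=\times_{X\in r}\Omega_X$; the space $\Omega_\emptyset$ has one point. Projections of a state $a$ and of a set of states $\mathsf a$ are denoted by $a^{\downarrow s}$ and $\mathsf a^{\downarrow s}$. The *join* of $\mathsf a\subseteq\Omega_r$ and $\mathsf b\subseteq\Omega_s$ is

$$\mathsf a\bowtie\mathsf b=\{c\in\Omega_{r\cup s}: c^{\downarrow r}\in\mathsf a,\ c^{\downarrow s}\in\mathsf b\}.$$

We view a *basic probability assignment* (BPA) $m$ for $r$ as the distribution of a random nonempty subset of $\Omega_r$. Its possible values are the *focal elements*, and $m^{\downarrow s}$ is the distribution of its projection. The distance between two BPAs on the same space is $\frac12\sum_{\mathsf a}|m(\mathsf a)-m'(\mathsf a)|$.

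To obtain *Dempster's combination* $m_1\oplus\dots\oplus m_n$ [16], draw one focal element from each $m_i$ independently, join them, and condition on the join being nonempty. The probability of an empty join is the *conflict*. It must be less than one.

A *conditional* for $h$ given $t$ is a BPA for $h\cup t$ whose marginal for $t$ is vacuous. This means that each of its focal elements projects onto the whole of $\Omega_t$.

For BPAs $m_1$ for $r$ and $m_2$ for $s$, the *d-composition* [9] is

$$m_1\triangleright_d m_2=m_1\oplus(m_2\ominus m_2^{\downarrow r\cap s}),$$

where $\ominus$ divides commonality functions. As in the proof of Proposition 8 in [8], we regard it as defined when the expression in parentheses is a conditional given $r\cap s$.

A *scheme* is a sequence $s_1,\dots,s_n$ of sets of variables. Put $t_i=s_i\cap(s_1\cup\dots\cup s_{i-1})$, and assume that the *blocks* $h_i=s_i\setminus t_i$ are nonempty. Removing a vacuous marginal changes nothing. Hence the d-compositional models $m_1\triangleright_d\dots\triangleright_d m_n$ with this scheme are exactly the combinations of conditionals for $h_i$ given $t_i$.

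We need the *f-composition* [10] only when $m_1$ and $m_2$ have the same marginal for $r\cap s$. In that case, for focal elements $\mathsf a$ of $m_1$ and $\mathsf b$ of $m_2$ with the same projection $\mathsf c$ to $r\cap s$, the BPA $m_1\triangleright_f m_2$ gives $\mathsf a\bowtie\mathsf b$ the mass $m_1(\mathsf a)m_2(\mathsf b)/m_2^{\downarrow r\cap s}(\mathsf c)$.

## 3. Mixed Graphical Models

Fix a nonempty set $v$ of *visible* variables. All other variables are *hidden*. As in ancestral graphs [15], we let a directed part follow an undirected part.

**Definition 1** *A* structure *$G$ consists of a finite set of variables containing $v$, each marked as directed or undirected, and a finite set of* factors. *Each factor $\varphi$ has a domain $d(\varphi)$ and a head $h(\varphi)$.*

- *An* undirected factor *has a nonempty set of undirected variables as both its domain and its head. Each undirected variable belongs to at least one such factor.*
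- *Each directed variable $X$ has one* directed factor, *with head $\{X\}$ and domain $\{X\}\cup Pa(X)$. The parents $Pa(X)$ may be of either kind, and the parent relation is acyclic.*

*A* model *on $G$ specifies state spaces and a BPA $m_\varphi$ for each domain $d(\varphi)$. For the directed factor of $X$, this BPA must be a conditional for $X$ given $Pa(X)$. The model represents $(\oplus_\varphi m_\varphi)^{\downarrow v}$.*

Let $\mathcal M(G)$ be the class of all BPAs represented by models on $G$, over all finite state spaces. Let $\mathcal M_0(G)$ be the subclass represented by *conflict-free* models, those with zero conflict. A structure is *directed* or *undirected* if all its variables are of that kind. For a directed structure, $\mathcal M_0(G)=\mathcal M(G)$.

Once focal elements have been drawn, a state *satisfies* a factor if its projection lies in the focal element drawn for that factor. A *solution* is a state of all variables that satisfies all factors.

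A *path* from a factor $\varphi$ to a variable $X$ is a sequence

$$\varphi=\varphi_0,\,X_0,\,\varphi_1,\,X_1,\dots,\varphi_k,\,X_k=X\qquad(k\ge0)$$

with $X_i\in h(\varphi_i)$ and $X_{i-1}\in d(\varphi_i)$. It is a *hidden path* if $X_0,\dots,X_{k-1}$ are hidden. A path ending in an undirected variable contains only undirected factors and variables, so its steps can be reversed.

**Definition 2** *The* range *of a factor is the set of visible variables to which it has a hidden path. The inclusion-maximal ranges are called* facets. *For a visible directed variable $X$, its set of* inputs *$In(X)$ consists of the visible variables, other than $X$, in the domains of the factors whose range contains $X$.*

*The* skeleton *of $G$ consists of the set $u$ of visible undirected variables, the facets, and the sets $In(X)$ for $X\in v\setminus u$.*

We write $u_G$ and $In_G$ when the structure needs to be named. Every skeleton has the following properties.

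- **(S1)** The facets cover $v$, and none contains another.
- **(S2)** The input relation is acyclic.
- **(S3)** If $q$ is a facet and $X\in q\setminus u$, then $q\cap u\subseteq In(X)$.

Property (S3) follows by reversing the hidden path to a variable of $q\cap u$.

Conversely, any data with these properties form the skeleton of a structure. For each facet $q$, take a hidden undirected variable $Z_q$ and a factor with domain $\{Z_q\}\cup(q\cap u)$. Then put $Pa(X)=In(X)\cup\{Z_q:X\in q\}$.

**Example 1** A directed graphical model of [8] has $u=\emptyset$, singleton facets, and $In(X)=Pa(X)$. An undirected graphical model has $u=v$, and its facets are the cliques (maximal complete sets).

For a scheme, take the directed structure with one hidden variable $Z_i$ for each block. Its parents are $t_i$, and it is the only parent of the variables in $h_i$. Combining the factors of $Z_i$ and $h_i$ and eliminating $Z_i$ gives a conditional for $h_i$ given $t_i$. Every such conditional arises by letting $Z_i$ be a copy of $h_i$. This structure therefore defines exactly the d-compositional models with the given scheme. Its facets are the blocks, and $In(X)=t_i$ for $X\in h_i$.

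We next describe $\mathcal M(G)$ in terms of the skeleton, adapting the reduction to hidden roots in [4]. A *system* on a skeleton consists of finite sets $\Lambda_q$, independent random sets $\mathsf R_q\subseteq\Omega_{q\cap u}\times\Lambda_q$ indexed by the facets, and functions $f_X$ for $X\in v\setminus u$. Its *output* is the random set $\mathsf R$ of all $a\in\Omega_v$ for which there are values $\lambda_q$ such that

$$(a^{\downarrow q\cap u},\lambda_q)\in\mathsf R_q\ \text{ for all }q,\qquad a^{\downarrow X}=f_X\big(a^{\downarrow In(X)},(\lambda_q)_{q\ni X}\big)\ \text{ for all }X\in v\setminus u.\tag{1}$$

By (S2), the equations determine $a$ uniquely from $a^{\downarrow u}$ and the $\lambda_q$. Say that $q$ *accepts* $e\in\Omega_u$ if $(e^{\downarrow q\cap u},\lambda_q)\in\mathsf R_q$ for some $\lambda_q$. Then

$$e\in\mathsf R^{\downarrow u}\iff\text{every facet accepts }e.\tag{2}$$

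**Proposition 3** *A BPA belongs to $\mathcal M(G)$ if and only if it is the distribution of the output of a system on the skeleton of $G$, conditioned on being nonempty. It belongs to $\mathcal M_0(G)$ if and only if the output can be chosen to be never empty.*

**Proof** A *source* is either one directed factor or a maximal set of undirected factors connected through shared hidden variables. All factors of a source have the same range.

We may index systems by sources, using their ranges in place of the facets. Indeed, each source can be merged into a facet containing its range, by taking the product of the spaces $\Lambda$ and the join of the random sets. Conversely, every facet is the range of a source, and the remaining sources can be left without constraints.

Consider a model. For an undirected source, let $\lambda$ be the state of its hidden variables, and let its random set be the join of its drawn focal elements. For the directed factor of $Y$, let $\lambda$ be a function $\Omega_{Pa(Y)}\to\Omega_Y$. Its random set consists of the functions whose graph lies in the drawn focal element. Because the BPA is a conditional, every point of that focal element lies on such a graph.

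Let $f_X$ evaluate the function of $X$, after recursively evaluating those of its hidden directed parents. This uses only $In(X)$ and sources whose range contains $X$. The output is then the projection of the set of solutions.

Conversely, consider a system. Condition each random set on being nonempty, which does not change the represented BPA. For an undirected source with range $q$, let each of its hidden variables take values in $\Omega_{q\cap u}\times\Lambda$. Its factors force these variables to be equal and to agree with the visible ones. One factor also forces their common value into the random set. An undirected source without hidden variables is a single factor with no directed variable in its range, and we give it the projection of its random set.

Let each hidden directed variable record the states of its parents, together with an arbitrary $\lambda$ from its own random set. The parents of a visible directed $X$ now carry all arguments of $f_X$, except for the $\lambda$ of its own factor. Its conditional reads each argument from a fixed copy and allows the values of $f_X$ obtained as this last $\lambda$ runs over its random set. The projection of the set of solutions is again the output. Both constructions preserve the property of being never empty. ■

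## 4. Inclusion of Model Classes

In this section, $G$ and $H$ are structures with the same visible variables. Factors and paths refer to $G$, whereas $u$, $In$, and facets refer to $H$.

**Definition 4** *A factor is* upstream *if it has a path to a variable of $u$. Two upstream factors are* linked *if their domains share a variable outside $u$. A* group *is either a connected component of the upstream factors under these links, or a single factor that is not upstream.*

*The* demand *of a group $\Gamma$ consists of*

- *all variables of $u$ in the domains of its factors, if $\Gamma$ is upstream; and*
- *every $X\in v\setminus u$ to which some factor of $\Gamma$ has a path containing no variable of $In(X)$.*

*We write $G\preceq H$ if every demand is contained in a facet of $H$.*

The relation can be checked in polynomial time by graph searches. Notice that

$$\text{the range of a factor is contained in the demand of its group.}\tag{3}$$

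Indeed, a hidden path to $X\notin u$ avoids $In(X)$. On a hidden path to $X\in u$, all factors are upstream and lie in one group. Following a path to its first variable in $u$ also shows that the demand of every upstream group meets $u$.

**Example 2** Let $G$ be the undirected chain $X-Y-Z$. If the arrows of $H$ between visible variables are $X\leftarrow Y\to Z$, the demands are $\{X,Y\}$ and $\{Y,Z\}$. Adding a hidden root above each of these pairs gives $G\preceq H$. If the arrows are $X\to Y\to Z$, the clique $\{Y,Z\}$ has demand $\{X,Y,Z\}$, so a hidden root above all three variables is required.

The next proof replaces the computation of conditionals by the selection of a best solution under arbitrary local preferences. A related idea is used for sampling in [14].

**Proposition 5** *Suppose $G\preceq H$. Consider a model on $G$ in which the undirected factors that are not upstream can always be satisfied simultaneously. Then there is a system on the skeleton of $H$ whose output is the projection to $v$ of the set of solutions.*

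**Proof** Let $p$ be the union of the domains of the upstream factors, and let $z$ contain the other variables of $G$. Then $u\subseteq p$, and every factor whose head meets $p$ is upstream. Order $z$ with its undirected variables first and its directed variables in topological order.

A *key* for $Y\in z$ is a linear order on $\Omega_Y$. A choice of keys orders $\Omega_r$ lexicographically for each $r\subseteq z$.

Fix the drawn focal elements, the keys, and a state $b\in\Omega_p$ satisfying the upstream factors. This state extends to a solution: satisfy the remaining undirected factors, whose domains lie in $z$, and then fill in the directed variables of $z$ in order. Let $c$ be the lexicographically first extension. Every solution arises as $c$ for some $b$ and some keys.

We claim that $c$ can be recomputed locally.

> **(L)** For every $r\subseteq z$, the state $c^{\downarrow r}$ is the first state of $r$ that, with all other variables held at $c$, satisfies the factors whose heads meet $r$.

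Suppose that $c'$ agrees with $c$ outside $r$ and gives an earlier such state. Let $Y$ be the first variable at which they differ.

If $Y$ is undirected, keep $c'$ on $p$ and on all undirected variables of $z$. Every undirected factor is satisfied, because it either meets $r$ or has the same values as in $c$. If $Y$ is directed, keep $c'$ on $p$ and on the variables of $z$ up to and including $Y$. In both cases, the remaining directed variables can be filled in again. This gives an extension of $b$ that precedes $c$, a contradiction. Thus (L) holds.

Now assign each group to a facet $q$ containing its demand. The value $\lambda_q$ collects the following contributions from the groups assigned to $q$.

- An upstream group contributes a state of the variables in its domains. This state must satisfy its factors and agree with $a$ on the variables of $u$ that occur in it. Those variables lie in $q\cap u$.
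- Every other factor contributes the name of its drawn focal element.
- For each $Y\in z$, one fixed factor with $Y$ in its head also contributes an arbitrary key for $Y$.

These rules define independent random sets $\mathsf R_q$. Different upstream groups share only variables of $u$. Hence the admissible choices of $a^{\downarrow u}$ and $(\lambda_q)_q$ correspond exactly to the choices of $b$ and the keys.

It remains to define $f_X$. Let $r_X$ contain all variables on paths that end in $X$ and avoid $In(X)$. If the head of a factor meets $r_X$, then $X$ lies in the demand of its group, so $f_X$ can read that group's contribution. The domain of such a factor lies in $r_X\cup In(X)$, since a path can be extended backwards through any domain variable outside $In(X)$.

Thus $f_X$ can read $c$ on $r_X\cap p$. It can also read all keys and focal elements needed in (L) for $r=r_X\cap z$. Let it compute the first state described in (L), taking the values on $In(X)$ from $a$, and return the resulting value of $X$. If $X\in p$, it simply reads that value. Where the computation is impossible, its value is arbitrary.

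We have $a^{\downarrow u}=c^{\downarrow u}$. Induction along the input relation, using (L), gives $a=c^{\downarrow v}$. The output is therefore the projection of the set of solutions. ■

For the converse, we use the principle that perfectly correlated events require a common source (compare [18]). We combine it with parity constraints of the kind used for causal non-identifiability in [17].

**Proposition 6** *If $G\not\preceq H$, then some $m\in\mathcal M_0(G)$ has positive distance from the set of BPAs in $\mathcal M(H)$ on the same state space.*

**Proof** Choose a group $\Gamma$ whose demand lies in no facet. Let $s$ be the part of the demand inside $u$, and let $t$ be the rest.

*Construction of $m$.* Every variable will be a vector of bits, possibly empty, and $\mathbf 0$ denotes a state with all bits zero. Each factor of $\Gamma$ is *active* with probability $1/2$, independently of the others. The focal element of a factor is given by the constraints listed below. Factors outside $\Gamma$ are deterministic.

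For each $X\in t$, fix a path $\varphi_0,X_0,\dots,\varphi_k,X_k=X$ that starts in $\Gamma$ and avoids $In(X)$. Add a new *signal bit* $\beta_i$ to each $X_i$. For $i\ge1$, the factor $\varphi_i$ requires $\beta_i\le\beta_{i-1}$. When inactive, $\varphi_0$ requires $\beta_0=0$.

If $\Gamma$ is upstream, we also add *parity bits*. Consider a directed factor in $\Gamma$ whose head variable $Y$ is outside $u$. Since it is upstream, it is linked through $Y$ to the factor of a child of $Y$. Choose one such link. Each factor chooses at most one link, always to a topologically later factor, so these links form a forest. Extend it to a spanning tree of $\Gamma$.

For each edge of this tree, store a bit in the shared variable outside $u$ that gives the link, and attach the bit to both ends of the edge. Store one further bit in each $Y\in s$. Attach it to the directed factor of $Y$ if there is one in $\Gamma$, and otherwise to any one factor of $\Gamma$ whose domain contains $Y$. An inactive factor of $\Gamma$ requires its attached bits to have an even sum.

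The directed factors are conditionals. Given any state of the parents, set the signal bits of the head to zero. If there is a parity constraint, it involves a bit stored in the head, and this bit can be chosen to satisfy it.

Let $\mathsf c_A$ be the projection to $v$ of the set of solutions when $A\subseteq\Gamma$ is the set of active factors. These sets have four properties.

- **(a)** Every $\mathsf c_A$ contains $\mathbf 0$. In particular, the model is conflict-free.
- **(b)** The only point of $\mathsf c_\emptyset$ that is zero on $u$ is $\mathbf 0$.
- **(c)** For each $X\in t$, the set $\mathsf c_\Gamma$ has a point that is zero on $In(X)$ but not at $X$.
- **(d)** Suppose that $\Gamma$ is upstream. Let $e\in\Omega_u$ have one parity bit equal to one and all other bits zero. Then $e\in\mathsf c_A^{\downarrow u}$ if and only if $A\ne\emptyset$. Moreover, for each $Y\in s$, some point of $\mathsf c_\emptyset^{\downarrow u}$ differs from $e$ only at $Y$.

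Property (a) is immediate. For (b), all signal bits vanish, and the bits on the tree edges vanish successively from the leaves. For (c), set exactly the signal bits of the path chosen for $X$ to one.

For (d), root the tree and set all signal bits to zero. Given the parity bits in $s$, we can satisfy all constraints except that of the root by working from the leaves. The root constraint then holds exactly when the parity bits in $s$ have an even sum. If some factor is active, take it as the root, and no condition remains.

Let $m$ be the represented BPA. It gives each $\mathsf c_A$ mass at least $2^{-|\Gamma|}$.

*Two realizations of a competing system.* Suppose that some $m'\in\mathcal M(H)$ is within distance $\varepsilon$ of $m$, and take a system for $m'$. Condition on all facets accepting $\mathbf 0$. This keeps the sets $\mathsf R_q$ independent. By (a) and (2), it changes the represented BPA by at most $\varepsilon$. The output is now never empty, and its distribution is within $2\varepsilon$ of $m$.

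Let $N$ be the number of facets. Draw two independent realizations $\omega,\omega'$ of $(\mathsf R_q)_q$. A *hybrid* takes the sets for a fixed collection of facets from $\omega$ and the rest from $\omega'$. Each of the $2^N$ hybrids has the same distribution as $\omega$.

Consider the event that $\omega$ has output $\mathsf c_\emptyset$, that $\omega'$ has output $\mathsf c_\Gamma$, and that the output of every hybrid is a focal element of $m$. For small $\varepsilon$, its probability is at least

$$(2^{-|\Gamma|}-2\varepsilon)^2-2^{N+1}\varepsilon>0.$$

Fix such a pair $\omega,\omega'$. We derive a contradiction.

Call $X\in v\setminus u$ *silent* in a realization if $f_X(\mathbf 0,(\lambda_q)_{q\ni X})=\mathbf 0$ whenever $(\mathbf 0,\lambda_q)\in\mathsf R_q$ for all $q\ni X$. This depends only on the facets containing $X$.

If the output is $\mathsf c_\emptyset$, every $X\in t$ is silent. Indeed, extend the given $\lambda_q$ to all facets and solve (1) with $a^{\downarrow u}=\mathbf 0$. By (b), the result is $\mathbf 0$. If the output is $\mathsf c_\Gamma$, no $X\in t$ is silent, by (c) and (S3).

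*The group is not upstream.* Then $m$ has only the focal elements $\mathsf c_\emptyset$ and $\mathsf c_\Gamma$. Pass from $\omega$ to $\omega'$ one facet at a time. At some step the output changes from the first to the second, and all variables of $t$ cease to be silent. The facet changed at that step contains $t$, which is the whole demand. This is a contradiction.

*The group is upstream.* By (d) and (2), some facet $q$ does not accept $e$ in $\omega$. The last part of (d) implies $s\subseteq q$. Hence there is an $X\in t\setminus q$. Take $\mathsf R_q$ from $\omega$ and all other sets from $\omega'$. In this hybrid $q$ does not accept $e$, so the output is $\mathsf c_\emptyset$ by (d). But $X$ is not silent, because all facets containing it come from $\omega'$. This is again a contradiction. ■

**Theorem 7** *For any structures $G$ and $H$ with the same visible variables, the following are equivalent:*

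1. *$G\preceq H$;*
2. *$\mathcal M_0(G)\subseteq\mathcal M_0(H)$;*
3. *every BPA in $\mathcal M_0(G)$ is a limit of BPAs in $\mathcal M(H)$.*

*If $u_G\subseteq u_H$, in particular if $G$ is directed or $H$ is undirected, they are also equivalent to $\mathcal M(G)\subseteq\mathcal M(H)$.*

**Proof** Propositions 3 and 5 show that 1 implies 2. Clearly 2 implies 3, and 3 implies 1 by Proposition 6.

Suppose that $u_G\subseteq u_H$ and $G\preceq H$. The undirected factors that are not upstream then form sources with disjoint, entirely hidden domains. By the second construction in the proof of Proposition 3, every $m\in\mathcal M(G)$ has a model in which the factors of each single source can always be satisfied. Proposition 5 applies to this model and gives $m\in\mathcal M(H)$. Conversely, $\mathcal M(G)\subseteq\mathcal M(H)$ implies 3. ■

**Remark.** Failure of inclusion does not depend on zero commonalities. In Proposition 6, mix each $m_\varphi$ with a small multiple of the vacuous BPA. The represented BPA then gives $\Omega_v$ positive mass and still lies outside $\mathcal M(H)$.

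## 5. Equivalence of Model Classes

Two simplifications leave the class of a structure unchanged. The first directs an undirected variable that lies in only one facet. The second deletes an input that can be recomputed; it extends the edge-adding rule of Henson, Lal, and Pusey [6], read backwards. We show that these two account for all equivalences between skeletons.

**Definition 8** *The* reduced skeleton *is obtained in two steps.*

*Step 1. Let $u^*$ consist of the variables of $u$ that lie in at least two facets. Replace $u$ by $u^*$. Give each removed variable the inputs $q\cap u^*$, where $q$ is its only facet.*

*Step 2. For $X,Y\in v\setminus u^*$, write $Y\trianglelefteq X$ if every facet containing $Y$ contains $X$. Call $r\subseteq v$* $X$-closed *if it contains every $Y\trianglelefteq X$ with $In(Y)\subseteq r$. Let $Cl(X)$ be the least $X$-closed superset of $In(X)$. Simultaneously for all $X$, replace $In(X)$ by*

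$$In^*(X)=Cl(X)\setminus\{Y: Y\trianglelefteq X,\ In(Y)\subseteq Cl(X)\}.\tag{4}$$

The set $Cl(X)$ is built from $In(X)$ by successively adding variables of the kind subtracted in (4). Hence $In^*(X)\subseteq In(X)$. Both steps preserve (S1)–(S3) and take polynomial time.

**Proposition 9** *Neither step changes the classes $\mathcal M$ and $\mathcal M_0$.*

**Proof** We use Proposition 3. For Step 1, put the states of the removed variables of $q$ into $\lambda_q$, and let their functions read them there. Conversely, the equation of a removed variable involves only $a^{\downarrow q\cap u^*}$ and $\lambda_q$, so it can be included in the definition of $\mathsf R_q$. The output is unchanged.

In Step 2, deleting inputs cannot enlarge the class. Conversely, consider a system with the old inputs. Let the new function of $X$ evaluate the old functions $f_Y$ for $Y\in Cl(X)\setminus In^*(X)$ in topological order. This set contains $X$. The inputs of each such $Y$ lie in $Cl(X)$, so they are either given or already computed. Its values $\lambda_q$ are available because $Y\trianglelefteq X$.

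For fixed $a^{\downarrow u^*}$ and $(\lambda_q)_q$, the solution of the old equations satisfies the new ones. Both have a unique solution, so the outputs coincide. ■

**Theorem 10** *Two structures $G$ and $H$ with the same visible variables satisfy $\mathcal M(G)=\mathcal M(H)$ if and only if their reduced skeletons coincide. The same holds with $\mathcal M_0$ in place of $\mathcal M$.*

**Proof** Sufficiency follows from Propositions 3 and 9.

For necessity, recall that every skeleton belongs to a structure. We may thus assume that Step 1 has already been applied to both $G$ and $H$. Theorem 7 gives $G\preceq H$ and $H\preceq G$. By (3), each facet of one structure is contained in a facet of the other, so the facets coincide.

Suppose $Y\in u_H\setminus u_G$. In $G$, every hidden path to $Y$ ends with the directed factor of $Y$. All factors whose range contains $Y$ therefore lie in one group. By (3), its demand contains all facets containing $Y$. There are at least two of them, so the demand lies in no facet. This contradiction and symmetry give $u_G=u_H=u$. In particular, the relation $\trianglelefteq$ is the same in both structures.

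Fix $X\in v\setminus u$. We claim that if $r$ is $X$-closed in $G$ and $Y\trianglelefteq X$, then

$$In_H(Y)\subseteq r\ \Longrightarrow\ In_G(Y)\subseteq r.\tag{5}$$

Suppose not, and choose $Y_1\in In_G(Y)\setminus r$. As long as $Y_i\trianglelefteq Y$, we also have $Y_i\trianglelefteq X$, and closedness provides $Y_{i+1}\in In_G(Y_i)\setminus r$. By (S2), we reach a variable $Y_k$ for which $Y_k\trianglelefteq Y$ fails.

Some facet $q$ contains $Y_k$ but not $Y$. If $Y_k\notin u$, this follows from the definition of $\trianglelefteq$. If $Y_k\in u$, it follows from (S3) for $H$, because $Y_k\notin In_H(Y)$.

A factor of $G$ with range $q$ has a path whose visible variables are $Y_k,\dots,Y_1,Y$. This path avoids $In_H(Y)$. The demand of the factor's group thus contains $q\cup\{Y\}$, which lies in no facet. This proves (5).

By (5), every set that is $X$-closed in $G$ is $X$-closed in $H$. By symmetry, the two structures have the same $X$-closed sets, and (5) is an equivalence. Taking $Y=X$ gives $Cl_G(X)=Cl_H(X)$. Taking $r$ to be this common set in (5), we obtain $In_G^*(X)=In_H^*(X)$ from (4). ■

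**Example 3** In probability theory, the following six structures all express the independence of $X$ and $Z$ given $Y$:

- the graphs $X\to Y\to Z$, $X\leftarrow Y\to Z$, and $X\leftarrow Y\leftarrow Z$;
- the undirected chain $X-Y-Z$;
- the schemes $(\{X,Y\},\{Y,Z\})$ and $(\{Y,Z\},\{X,Y\})$.

Their reduced skeletons differ, so they define six different classes of belief functions.

Step 2 does identify some structures. If $X$ and $Y$ have a common hidden root as their only other parent, an arrow $X\to Y$ can be deleted. It can no longer be deleted once $X$ receives a further visible parent that is not otherwise connected to $Y$.

## 6. Compositional Models

By Example 1, the preceding results apply to d-compositional models with no restriction on conflict. Directed graphical models without hidden variables correspond to the schemes with singleton blocks.

**Corollary 11** *Consider schemes $(s_i)$ and $(s'_j)$ covering $v$, with blocks $h_i$ and $h'_j$.*

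1. *Every d-compositional model with the first scheme is a d-compositional model with the second if and only if, for each $i$, there is a $j$ with $h_i\subseteq h'_j$ and $s_i\subseteq s'_j$.*
2. *The least number of hidden variables in a directed structure defining the same class as $(s_i)$ is the number of blocks with more than one variable.*

**Proof** Let $G$ and $H$ be the structures from Example 1, and suppose $G\preceq H$. By (3), each $h_i$ lies in some $h'_j$. If there were a $Y\in s_i\setminus s'_j$, the factor of $Y$ would have both $Y$ and $h_i$ in its demand. No block of the second scheme contains both.

Conversely, assume the stated condition, and consider a path that ends in $h'_j$ and avoids $t'_j$. Going backwards along it, we see that all its visible variables lie in $s'_j\setminus t'_j=h'_j$. The first of them is in the range of the initial factor. Hence the demand of each factor lies in the block $h'_j$ that contains its range. Theorem 7 gives the first statement.

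By Theorem 10, an equivalent structure has the blocks as its facets. In a directed structure, the factor of a visible variable has a singleton range, so each larger block needs its own hidden variable. Example 1 attains this number if singleton blocks are connected directly to their parents. ■

Thus the difference between directed and d-compositional models found in [8] amounts to exactly one hidden variable per non-singleton block. The f-composition behaves differently.

**Proposition 12** *Consider a scheme covering $v$ with $t_i\ne\emptyset$ for all $i\ge2$. If $\mathcal M(H)$ contains all f-compositional models with this scheme, then $v$ is a facet of $H$, and $\mathcal M(H)$ contains every BPA for $v$.*

**Proof** Take binary variables, and let $m(\{\mathbf 0\})=m(\Omega_v)=1/2$. This BPA is the f-composition of its marginals along the scheme, because its two focal elements have different projections to each $t_i$ with $i\ge2$.

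Argue as in the proof of Proposition 6. A system for $m$ has two realizations that differ in one facet $q$, in which all facets accept $\mathbf 0$, and whose outputs are $\{\mathbf 0\}$ and $\Omega_v$. Every $X\in v\setminus u$ is silent in the first but not in the second, so $X\in q$.

Suppose $Y\in u\setminus q$, and let $e\in\Omega_u$ be nonzero only at $Y$. In the first realization, $q$ accepts $e$ because it accepts $\mathbf 0$. The other facets accept $e$ because they do so in the second. This contradicts (2), so $q=v$. Any BPA is now obtained by letting $\lambda_q$ be the state of $v\setminus u$. ■

In particular, for such a scheme with at least two blocks, the classes of d-compositional and f-compositional models never coincide.

## 7. Undirected Graphical Models

In this section, $G$ is an undirected graph on $v$, viewed as a structure with one factor per clique. In probability theory, every triangulated graph is equivalent to a directed graph. For belief functions, even hidden variables do not restore this property.

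**Corollary 13** *There is a directed structure $H$ with $\mathcal M(G)=\mathcal M(H)$ if and only if every connected component of $G$ is complete.*

**Proof** By Theorem 10, equality requires $u^*=\emptyset$ for $G$. This says that no vertex lies in two cliques, so the components are complete. In that case, one hidden root above each component gives the same reduced skeleton. ■

We may instead ask for a directed structure whose class merely contains the models on $G$. Schemes are of little help here. By (3), each clique must lie in a block, so for a connected graph only the one-block scheme works. With overlapping facets one can do much better.

Call the size of the largest facet of a structure its *span*. The *tree-depth* of $G$ [13] is the least height of a rooted forest on $v$ in which each edge of $G$ joins a vertex to one of its ancestors. The height is the number of vertices on a longest branch from a root to a leaf.

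**Theorem 14** *The least span of a directed structure $H$ with $\mathcal M_0(G)\subseteq\mathcal M(H)$ equals the tree-depth of $G$.*

**Proof** For a directed $H$, the groups are the individual cliques. The demand of a clique consists of the variables $X$ connected to it by a path in the graph that avoids $In_H(X)$. We apply Theorem 7.

Take a forest of least height. In $H$, give $X$ its proper ancestors in the forest as visible parents. For each branch, add a hidden root that is a parent of all its vertices. The facets are then the branches.

A path in $G$ that ends in $X$ and avoids its proper ancestors stays in the subtree of $X$. The demand of a clique therefore consists only of its vertices and their ancestors. A clique lies on one branch, and so does its demand. Hence $G\preceq H$.

Conversely, suppose $G\preceq H$, and order $v$ so that each variable follows its inputs. In each component of $G$, choose the earliest vertex as a root, delete it, and repeat in the remaining components to obtain its children. Every edge of $G$ joins a vertex to an ancestor in the resulting forest.

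The subtree of $X$ is connected in $G$, and $X$ is its earliest vertex, so it avoids $In_H(X)$. Consequently, the demand of a clique containing a leaf includes the whole branch ending in that leaf. Some facet is therefore at least as large as the height of the forest. ■

For a chain of $n$ variables, the least span is $\lceil\log_2(n+1)\rceil$, although no clique has more than two variables. The lower bound also applies if $H$ must contain all of $\mathcal M(G)$. The following example shows that the construction need not extend to models with conflict. It also shows that the last statement of Theorem 7 fails without its assumption.

**Example 4** Let $G$ be the star with center $X$ and leaves $Y_1,\dots,Y_8$. Let $H$ have the arrows $X\to Y_i$ and one hidden root above each pair $\{X,Y_i\}$. Then $G\preceq H$.

Take binary variables, and put $x_i=0$ for $i\le4$ and $x_i=1$ for $i\ge5$. Let the BPA for $(X,Y_i)$ give mass $1/2$ to each of $\{(0,0),(1,0)\}$ and $\{(x_i,1)\}$. Let $J$ be the set of indices for which the second focal element is drawn. There is no conflict exactly when $J\subseteq\{1,\dots,4\}$ or $J\subseteq\{5,\dots,8\}$. The combination $m$ thus has 31 focal elements, each of mass $1/31$.

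Suppose $m\in\mathcal M(H)$, and take a system for it with nonempty sets $\mathsf R_1,\dots,\mathsf R_8$. Let $E_i$ be the event that $f_{Y_i}(x_i,\lambda)=1$ for all $\lambda\in\mathsf R_i$. These events are independent; denote their probabilities by $\pi_i$.

The focal element for $J=\{1,\dots,4\}$ is a singleton and forces $E_1,\dots,E_4$. Likewise, the one for $J=\{5,\dots,8\}$ forces $E_5,\dots,E_8$. The one for $J=\emptyset$ excludes all eight events. Therefore

$$31^{-3}\le\prod_{i\le4}\pi_i\cdot\prod_{i\ge5}\pi_i\cdot\prod_{i=1}^8(1-\pi_i)\le4^{-8}.$$

This is false, since $31^3=29791<65536=4^8$. Hence $m\notin\mathcal M(H)$.

## 8. Summary, Conclusions, and Open Problems

We have classified directed, undirected, mixed, and d-compositional structures with hidden variables up to equivalence over all finite state spaces. The class of represented belief functions determines the facets, the undirected variables shared by several facets, and the inputs that cannot be recomputed. These data in turn determine the class. Belief function models thus retain structural information, such as the direction of an arrow or the presence of a common hidden parent, that probabilistic models often lose.

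The inclusion criterion identifies the hidden variables that a conversion requires. A scheme needs one for each non-singleton block. For the conflict-free models on an undirected graph, the required span is the tree-depth.

The following problems are not settled here.

- When $u_G\not\subseteq u_H$, the relation $G\preceq H$ is necessary for $\mathcal M(G)\subseteq\mathcal M(H)$, but Example 4 shows that it is not sufficient. What is the exact criterion?
- Our sufficiency proofs hold for every choice of visible state spaces, whereas Proposition 6 chooses its own. Which further inclusions hold when the visible or hidden state spaces are prescribed?
- Definition 1 does not allow an undirected factor to contain a directed variable. Is there a similar classification for directed models combined with evidence on arbitrary variables?
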